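\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newenvironment{pf}{{\sl Proof\/}:\ \ }{\hfill$\Box$\vspace{\baselineskip}}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{A Short Convergence Proof for Randomized Coordinate Descent with Quantized Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of El Gamal and Lai on randomized coordinate descent with quantized updates. The original argument follows the algorithm through two phases, each with its own recursion and its own condition on the quantizer. We replace both phases by one application of the convexity of the square. The proof is self-contained and keeps the original step size and constants. It also shows that the second of the two terms in the original iteration bound is unnecessary, and it gives an error floor that is attained by an example.
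\end{abstract}

\section{Introduction}\label{sec:intro}
Randomized coordinate descent suits a network of machines because an iteration needs only one partial derivative. On a link of finite capacity, that derivative must be rounded before it is sent. The rounding errors are not centered and depend on the iterates, so one has to show that they do not build up.

In \cite{gamal}, El Gamal and Lai gave a bound on the quantization resolution under which the algorithm reaches a prescribed accuracy with a prescribed confidence, and they bounded the number of iterations. Their proof, the only one of this theorem that we know, expands the squared error around an unquantized step. This leaves a cross term that is linear in the distance to the minimizer. The term is estimated in one way when the distance exceeds one and in another way when it does not, and the two phases are then joined.

Inexact coordinate updates have also been studied in other settings. In \cite{tappenden}, complexity bounds were obtained for function values. In \cite[Theorem 1]{gaiffas}, function values were bounded under bounded errors in the partial derivatives. Converting such bounds to distances costs a factor of the condition number. Distances were treated in \cite[Appendix B.3]{gaiffas} by an approximate contraction in the $L^2$ norm. The work closest to ours in method is \cite{combettes}, where random block updates of a contraction were analyzed in mean square under summable errors.

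Our approach is to quantize the whole gradient first and to select the coordinate afterwards, which changes nothing in the algorithm. After a full quantized gradient step, the distance to the minimizer is at most a weighted average of the old distance and a fixed radius. Squaring preserves this form, and so does selecting a random coordinate. Hence one recursion holds at all distances.

The ingredients are known. The contraction of a gradient step is classical (see, e.g., \cite[Lemma 10]{qu}), and we include a proof. The identity for a random coordinate appears in \cite[(3.12)]{combettes}, where it is applied to the error-free step. The convexity step is a form of Young's inequality. Our contribution is to combine them so that the theorem of \cite{gamal} follows without cases.

Section~\ref{sec:formulation} lists the assumptions, and Section~\ref{sec:algorithm} recalls the algorithm and the bound of \cite{gamal}. The entire proof is in Section~\ref{sec:convergence}. Section~\ref{sec:examples} tests the limits of the statement on two examples, and Section~\ref{sec:conclusion} concludes.

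\section{Problem Formulation}\label{sec:formulation}
Let $f:\mathbb R^d\to\mathbb R$ be $L$-smooth and $m$-strongly convex, with $0<m\le L$. That is, for all $\x,\y\in\mathbb R^d$,
\begin{align*}
\|\nabla f(\x)-\nabla f(\y)\|&\le L\|\x-\y\|,\\
\langle\nabla f(\x)-\nabla f(\y),\x-\y\rangle&\ge m\|\x-\y\|^2 .
\end{align*}
Integration along a segment gives the usual form of these assumptions,
\begin{equation}\label{eq:quad}
\frac m2\|\bu\|^2\le f(\x+\bu)-f(\x)-\langle\nabla f(\x),\bu\rangle\le\frac L2\|\bu\|^2 .
\end{equation}
We write $\x^*$ for the minimizer and $g=L/m$ for the condition number.

The quantizer of resolution $\Delta$ is $Q(z)=\Delta\lfloor z/\Delta+1/2\rfloor$, with $Q(z)=z$ if $\Delta=0$. It acts on vectors entry by entry, so
\begin{equation}\label{eq:quant}
\|Q(\bv)-\bv\|\le \sqrt d\,\Delta/2 .
\end{equation}
Let $[\bv]_i$ be the vector obtained from $\bv$ by setting all entries except the $i$th to zero. Since $Q(0)=0$, we have $Q([\bv]_i)=[Q(\bv)]_i$.

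\section{Quantized Randomized Coordinate Descent}\label{sec:algorithm}
The step size and the rate in the theorem of \cite{gamal}, called $t_{opt}$ and $C_{min}$ there, are
\[
t=\frac1{gLd},\qquad C=1-\frac1{g^2d}.
\]
Put $h=td$, and let $S_1,S_2,\dots$ be independent and uniform on $\{1,\dots,d\}$. Starting from $\x_0^q=\x_0$, define
\begin{align}
\x^q_{j+1}&=\x^q_j-h\,[Q(\nabla f(\x^q_j))]_{S_{j+1}},\label{eq:xq}\\
\x_{j+1}&=\x^q_j-h\,[\nabla f(\x^q_j)]_{S_{j+1}}.\label{eq:x}
\end{align}
The machines hold $\x^q_k$, while $\x_k$ is the same point with the last rounding omitted. As in \cite{gamal}, convergence at iteration $k$, for $\epsilon>0$ and $\rho\in(0,1)$, means that
\begin{equation}\label{eq:prob}
\Pr(\|\x_k-\x^*\|^2\le\epsilon)\ge1-\rho .
\end{equation}

Write $R=\|\x_0-\x^*\|$. The iteration bound of \cite{gamal} is $k^q=k_1+k_2$, where
\[
k_1=\frac{\log(2R^2/\epsilon\rho)}{\log(1/C)},\quad
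k_2=\frac{\log(2R^2)}{\log\big(1/(C+\frac{\epsilon\rho}2(1-C))\big)}.
\]
We assume $C>0$ and $R>0$, as these formulas require, and we round iteration bounds up to nonnegative integers.

In \cite{gamal}, $k_2$ counts the iterations of an initial phase that contracts at rate $C+\frac{\epsilon\rho}2(1-C)$ and occurs only when $R>1$. Two conventions are thus implicit there. First, this rate is below one, that is, $\epsilon\rho<2$. Second, a negative $k_2$ is read as zero. Section~\ref{sec:examples} shows that the statement is false if $\epsilon\rho$ is unrestricted or if $k_2$ is allowed to be negative.

\section{Convergence Analysis}\label{sec:convergence}
The last sentence of the following theorem is \cite[Theorem 1]{gamal}.

\begin{theorem}\label{th:main}
Suppose that
\begin{equation}\label{eq:delta}
\Delta\le\frac{\epsilon\rho L^2}{2m}\Big(\frac1C-1\Big).
\end{equation}
Then, for every $k\ge0$,
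\begin{equation}\label{eq:main}
\E\|\x_k-\x^*\|^2\le C^kR^2+\frac{(\epsilon\rho)^2}{16}.
\end{equation}
If $\epsilon\rho\le8$, then $\E\|\x_k-\x^*\|^2\le\epsilon\rho$ and (\ref{eq:prob}) hold at every iteration $k\ge k_1$. In particular, for $\epsilon\rho<2$, the algorithm converges within $k^q$ iterations.
\end{theorem}

\begin{pf}
Translate so that $\x^*=\mathbf 0$ and $f(\mathbf 0)=0$. Put
\[
q=1-hm=1-\frac1{g^2},\qquad b=\frac{\sqrt d\,\Delta}{2m},
\]
so that $0\le q<1$ and $dC=d-1+q$.

We first recall why a gradient step contracts. If $\|\bu\|=\|\x\|$, then (\ref{eq:quad}), used at $\x$ and at $\mathbf 0$, and $L\le 1/h$ give
\begin{align*}
m\|\x\|^2-\langle\nabla f(\x),\bu\rangle&\le f(\x-\bu)\\
&\le\frac{\|\x-\bu\|^2}{2h}=\frac{\|\x\|^2-\langle\x,\bu\rangle}{h}.
\end{align*}
This says that $\langle\x-h\nabla f(\x),\bu\rangle\le q\|\x\|^2$. Maximizing over $\bu$, we get
\begin{equation}\label{eq:contr}
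\|\x-h\nabla f(\x)\|\le q\|\x\| .
\end{equation}

By (\ref{eq:quant}), quantization moves this step by at most $hmb=(1-q)b$. Since the square is convex,
\begin{align}
\|\x-hQ(\nabla f(\x))\|^2&\le\big(q\|\x\|+(1-q)b\big)^2\nonumber\\
&\le q\|\x\|^2+(1-q)b^2 .\label{eq:full}
\end{align}

Now select a uniform coordinate $S$. For fixed $\x$ and $\bv$, each entry of $\x-h[\bv]_S$ is taken from $\x-h\bv$ with probability $1/d$, and from $\x$ otherwise. Hence
\begin{equation}\label{eq:coord}
\E\|\x-h[\bv]_S\|^2=\frac{(d-1)\|\x\|^2+\|\x-h\bv\|^2}{d}.
\end{equation}
Applying (\ref{eq:coord}) and (\ref{eq:full}) to (\ref{eq:xq}), conditionally on $\x_j^q$, gives $\E\|\x^q_{j+1}\|^2\le C\,\E\|\x^q_j\|^2+(1-C)b^2$. By induction,
\begin{equation}\label{eq:floor}
\E\|\x^q_j\|^2\le C^jR^2+(1-C^j)b^2 .
\end{equation}

For $k\ge1$, the point $\x_k$ is one unquantized step from $\x^q_{k-1}$. So (\ref{eq:coord}), (\ref{eq:contr}) and (\ref{eq:floor}) give
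\begin{align}
\E\|\x_k\|^2&\le\frac{d-1+q^2}{d}\,\big(C^{k-1}R^2+b^2\big)\label{eq:last}\\
&\le C^kR^2+\Big(\frac{dC\Delta}{2m}\Big)^2,\nonumber
\end{align}
because $d-1+q^2$ is at most $d-1+q=dC$, and also at most $(d-1+q)^2=(dC)^2$. Since $1-C=m^2/(L^2d)$, condition (\ref{eq:delta}) says exactly that $dC\Delta/(2m)\le\epsilon\rho/4$. This proves (\ref{eq:main}), which is trivial for $k=0$.

If $k\ge k_1$ and $\epsilon\rho\le8$, each term on the right of (\ref{eq:main}) is at most $\epsilon\rho/2$, and Markov's inequality gives (\ref{eq:prob}). Finally, $k^q\ge k_1$.
\end{pf}

Note that (\ref{eq:floor}) and (\ref{eq:last}) do not use (\ref{eq:delta}). They bound the mean squared errors of both $\x_k^q$ and $\x_k$ by $C^kR^2+d\Delta^2/(4m^2)$. Therefore, for any $\epsilon$ and $\rho$, both sequences converge within $k_1$ iterations whenever
\[
\Delta\le m\sqrt{2\epsilon\rho/d}.
\]
This resolution is of order $\sqrt{\epsilon\rho}$, whereas (\ref{eq:delta}) is of order $\epsilon\rho$. For $\Delta=0$, the same bound gives the quantization-free count $\log(R^2/\epsilon\rho)/\log(1/C)$ stated in \cite{gamal}.

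\section{Examples}\label{sec:examples}
The two examples below are not needed for the proof. Both use $f(\x)=\|\x\|^2/2$ with $d=2$, so that $L=m=h=1$ and $C=1/2$, and (\ref{eq:delta}) reads $\Delta\le\epsilon\rho/2$.

{\bf Example 1:} $\Delta=\epsilon\rho/2$, $\x_0=(-\Delta/2,-\Delta/2)$.

Both partial derivatives are rounded to zero, so $\x_j^q=\x_0$ for all $j$, and (\ref{eq:floor}) is an equality. For $k\ge1$, the point $\x_k$ is $\x_0$ with one entry set to zero, so $\|\x_k\|^2=(\epsilon\rho)^2/16$. Thus the constant $1/16$ in (\ref{eq:main}) cannot be lowered. If $\epsilon\rho^2>16$, then (\ref{eq:prob}) fails for every $k$, so some upper bound on $\epsilon\rho$ is necessary.

{\bf Example 2:} $\epsilon=1/100$, $\rho=1/2$, $R^2=1/50$.

Here $k_1=3$, and the formula for $k_2$ gives $-\log25/\log(800/401)<-4$. Their sum would assert that no iteration is needed, although $\|\x_0-\x^*\|^2=2\epsilon$. This is why a negative $k_2$ is read as zero.

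\section{Conclusion}\label{sec:conclusion}
We have derived the theorem of El Gamal and Lai from a single recursion, in which each iteration averages the mean squared error with the constant $d\Delta^2/(4m^2)$. The recursion holds at every distance from the minimizer. As a result, the two-phase analysis and the second term of the iteration bound can both be dropped.

\end{document}
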